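# Minimax Recovery of MIDAS Lag Weights from Brownian Predictors on Misaligned Calendars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous-time theory for unrestricted MIDAS recovers the lag-weight function by sampling all predictors ever more finely on one grid that is locked to the outcome dates. Actual predictors have separate calendars, some of which drift against the outcome. We determine what such data reveal when the predictors are correlated Brownian motions, the disturbances are independent of them, and the lag weights have Hölder smoothness $\nu$. For equally spaced grids with arbitrary phases and at least one observation per period, we obtain the minimax integrated squared error, up to constants, at every sample size $T$. Fine sampling of a predictor is neither necessary nor sufficient for recovering its lag weights. With regular outcome dates and one predictor, almost every fixed frequency ratio gives the rate $T^{-2\nu/(2\nu+3)}$. In contrast, one partially correlated predictor with a fixed integer ratio rules out consistency, however finely the predictor of interest is sampled. For regular outcome dates and fixed ratios that are rational or satisfy a Diophantine condition, we characterize the root-$T$ estimable linear functionals. For one predictor, we also find the best rate over all deterministic schedules with a budget of at least two observations per period.

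**Keywords:** mixed-frequency data; temporal aggregation; aliasing; minimax rates; linear functionals.

**JEL classification:** C13; C14; C22; C32.

## 1 Introduction

Mixed-data sampling (MIDAS) regressions relate a low-frequency outcome to the recent path of predictors that are observed more often (Ghysels et al., 2004; Foroni et al., 2015). Zhou, Chan and Zhu (2026) give the unrestricted regression a continuous-time form. Their predictors are Brownian motions with drift, and the outcome is a stochastic integral against an unknown lag-weight function. They study this function, together with timing summaries such as the total and late-quarter effects, as the number of bins grows with the sample size $T$.

That theory observes every predictor on the same grid, at the same lags in every period. The accompanying applications combine daily, weekly and monthly series, which differ from this scheme in two ways. A monthly series supplies three observations per quarter however long the sample becomes. A weekly series is observed at lags that change from quarter to quarter, because weeks do not divide quarters. We ask how accurately any method can recover the lag-weight function from a given collection of calendars.

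We first answer this question for equally spaced grids with arbitrary sampling rates and phases. Each calendar is summarized by one number, computed by counting how often short intervals of lags are visited. The minimax risk for a predictor is the usual nonparametric rate plus a weighted sum of these numbers. The weights are squared entries of the inverse covariance matrix of the predictors. A daily predictor therefore inherits the limitations of any monthly predictor with which it is partially correlated.

We then evaluate the risk when the outcome is observed at regular dates. For one predictor sampled $m\ge1$ times per period, with $m$ any real number, it has exact order

$$
T^{-\frac{2\nu}{2\nu+1}}+\min\Big\{m^{-2\nu},\,(Tm)^{-\frac{2\nu}{2\nu+3}}\Big\}+m\sum_l\Delta_l^{2\nu+1}. \tag{1}
$$

Here $\nu$ is the smoothness of the lag weights and the $\Delta_l$ are the gaps between the phases of the grid. At a fixed $m$, consistent estimation is possible exactly when $m$ is irrational.

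Finally, we treat linear functionals and the choice of observation dates. At a fixed rational ratio, a functional is root-$T$ estimable exactly when its weighting function is a step function on the pooled grid. At almost every irrational ratio, the condition is a square-integrable derivative. If the neighbors of a predictor include calendars of both kinds, only its total effect is root-$T$ estimable. For a single predictor whose $m\ge2$ observations per period can be placed freely, the last two terms of (1) are replaced by $(Tm)^{-2\nu/(2\nu+2)}$, and no deterministic schedule does better.

The analysis belongs to the literature on continuous-time distributed lags observed in discrete time (Sims, 1971; Robinson, 1975). Geweke (1978) showed that temporal aggregation mixes the lag distributions of correlated regressors. Theorem 1 measures the part of this contamination that no estimator can remove. Ghysels et al. (2004) and Babii (2020) control discretization error by letting the sampling rate grow. The idea that offset sampling reveals covariances at new lags comes from signal processing (Shapiro and Silverman, 1960; Vaidyanathan and Pal, 2011). Diophantine conditions enter minimax theory in Johnstone and Raimondo (2004), where they govern the eigenvalues of a periodic boxcar filter. Here they govern the design.

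The closest rates appear in functional data analysis. Cai and Yuan (2011) contrast common and independent designs for estimating a mean curve. Berger and Holzmann (2025) obtain near-optimal sup-norm rates for its derivatives under a common design. For Brownian paths their bounds involve the three exponents in (1), combined through a maximum, and the term in $Tm$ comes from measurement error. Our predictors have no measurement error. That term instead comes from lag profiles that nearly repeat at the sampling interval, and it enters through a minimum. To our knowledge, the exact rate for arbitrary phases, its extension to several calendars and the characterization of functionals are new.

Section 2 sets out the model and the minimax rate. Section 3 studies linear functionals, Section 4 treats optimal schedules, and Section 5 concludes. All proofs are in the appendices.

## 2 U-MIDAS under Misaligned Calendars

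### 2.1 Continuous-Time Model and Sampling Calendars

Fix the number of predictors $J$, a horizon $\tau\ge1$, and constants $\nu>0$, $\sigma>0$ and $\kappa\ge1$. The outcome is observed at deterministic dates $e_1<\dots<e_T$ with $e_{t+1}-e_t\ge1$, and

$$
y_t=\alpha+\int_{e_t-\tau}^{e_t}\boldsymbol\beta(e_t-r)^\top d\boldsymbol X(r)+u_t .
$$

The case $e_t=t$ is the model of Zhou, Chan and Zhu (2026). Functions on $[0,\tau]$ are extended by zero, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$.

Put $k=\lceil\nu\rceil$. The Hölder norm of $f$ on $[0,\tau]$ is the largest of the sup norms of $f,\dots,f^{(k-1)}$ and the Hölder constant of $f^{(k-1)}$ with exponent $\nu-k+1$.

**Assumption 1.** *The predictors satisfy $d\boldsymbol X(r)=\boldsymbol\mu\,dr+\boldsymbol\Sigma\,d\boldsymbol W(r)$, where $\boldsymbol W$ is a standard $J$-dimensional Brownian motion. The eigenvalues of $\boldsymbol A=\boldsymbol\Sigma\boldsymbol\Sigma^\top$ lie in $[1/\kappa,\kappa]$, and $|\alpha|,|\boldsymbol\mu|\le\kappa$. The sequence $(u_t)$ is independent of $\boldsymbol W$, with $\mathbb Eu_t^2\le\sigma^2$. Each $\beta_j$ has Hölder norm at most one.*

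The disturbances may have arbitrary serial dependence, and the lag windows may overlap.

Predictor $j$ has a real sampling rate $m_j\ge1$, a spacing $h_j=1/m_j$ and an offset $o_j$. Its observation dates are the points of $o_j+h_j\mathbb Z$ in $[e_1-\tau-1,e_T+1]$. The data consist of $y_1,\dots,y_T$ and the increments of each predictor between its consecutive dates. Measured backward from $e_t$, these dates lie on the lag grid

$$
G_{jt}=e_t-o_j+h_j\mathbb Z=\phi_{jt}+h_j\mathbb Z,\qquad \phi_{jt}\in[0,h_j).
$$

We call $\phi_{jt}$ the *phase*. It is the age of the latest observation of predictor $j$ at date $e_t$.

For given calendars and a given $\boldsymbol A$, define

$$
R_i=\inf_{\widehat\beta_i}\sup\mathbb E\|\widehat\beta_i-\beta_i\|^2,
\qquad
R_i(\psi)=\inf_{\widehat\theta}\sup\mathbb E\big(\widehat\theta-\langle\beta_i,\psi\rangle\big)^2 .
$$

The suprema run over all $\alpha$, $\boldsymbol\mu$, $\boldsymbol\beta$ and disturbance laws allowed by Assumption 1. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $(J,\tau,\nu,\sigma,\kappa)$.

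### 2.2 Blind Intervals and the Minimax Rate

Write $\omega_{ij}=(\boldsymbol A^{-1})_{ij}$, $b_j=(\boldsymbol A\boldsymbol\beta)_j$ and $B_j(x)=\int_0^xb_j$. Then $\beta_i=\sum_j\omega_{ij}b_j$. The Itô isometry gives

$$
\operatorname{Cov}\big(y_t,\;X_j(e_t-\phi_{jt}+h_j)-X_j(e_t-x)\big)=B_j(x),\qquad x\in G_{jt}\cap[0,\tau]. \tag{2}
$$

Each period thus provides noisy readings of $B_j$ on its own grid. Recovering $b_j$ requires differentiating these readings.

For a half-open interval $I$ of length at most $h_j$, let

$$
N_j(I)=\#\{t\le T:\;G_{jt}\cap I\ne\emptyset\}.
$$

The dyadic intervals of level $n\ge0$ are $[lh_j2^{-n},(l+1)h_j2^{-n})$, $l\in\mathbb Z$. We call such an interval *blind* if

$$
N_j(I)\,|I|^{2\nu+2}\le1 .
$$

A perturbation of $B_j$ inside $I$ can have height of order $|I|^{\nu+1}$, so a blind interval has too few readings to detect it. Balances of this kind are familiar from regression with degenerate designs (Gaïffas, 2005).

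All sufficiently short dyadic intervals are blind. The maximal blind intervals in $[0,h_j)$ therefore form a finite partition $\mathcal P_j$. Define the *calendar error*

$$
\rho_j=m_j\sum_{I\in\mathcal P_j}|I|^{2\nu+1}.
$$

It depends only on $\nu$ and the dates, and it never exceeds $m_j^{-2\nu}$.

**Theorem 1.** *Under Assumption 1, for every $T\ge1$ and all outcome dates, sampling rates and offsets as in Section 2.1,*

$$
R_i\asymp T^{-\frac{2\nu}{2\nu+1}}+\sum_{j=1}^J\omega_{ij}^2\,\rho_j .
$$

*The upper bound is attained by an estimator that does not use $\alpha$, $\boldsymbol\mu$ or $\boldsymbol A$. The lower bound holds even when $\alpha=0$, $\boldsymbol\mu=0$ and the disturbances are known to be independent $\mathcal N(0,\sigma^2)$ variables.*

Appendix A contains the proof. Call $\mathcal N_i=\{j:\omega_{ij}\ne0\}$ the *neighbors* of predictor $i$. This set consists of $i$ and the predictors whose innovations have nonzero partial correlation with those of $i$. Only their calendars affect the rate.

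For example, let $e_t=t$ index quarters and let a neighbor $j$ be monthly. Its phase never changes, so $\rho_j\asymp1$ and $R_i\gtrsim\omega_{ij}^2$. This bound holds for all $T$ and all $m_i$.

### 2.3 Drifting Grids

We now drop the predictor index. Let $\Delta_1,\Delta_2,\dots$ be the lengths of the gaps between consecutive distinct phases on the circle $\mathbb R/h\mathbb Z$. They sum to $h$.

**Proposition 1.** *Every calendar in Section 2.1 satisfies*

$$
\rho\gtrsim\min\Big\{m^{-2\nu},(Tm)^{-\frac{2\nu}{2\nu+3}}\Big\}+m\sum_l\Delta_l^{2\nu+1}.
$$

*If $e_t=t$, the reverse inequality also holds.*

Together with Theorem 1, this proves (1). Write $|x|_{\mathbb Z}$ for the distance from $x$ to the nearest integer.

**Corollary 1.** *Let $e_t=t$, fix $m\ge1$, and let $T\to\infty$.*

1. *If $m=p/q$ in lowest terms, then $\rho\asymp p^{-2\nu}$ for all large $T$.*
2. *If $m$ is irrational, then $\rho\to0$.*
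3. *We have $\rho=O(T^{-2\nu/(2\nu+3)})$ if and only if $\inf_{q\ge1}q^{2\nu+3}|qm|_{\mathbb Z}>0$. This condition holds for almost every $m$.*

*In particular, under Assumption 1 with $\boldsymbol A$ and all sampling rates fixed, $R_i\to0$ if and only if $m_j$ is irrational for every $j\in\mathcal N_i$.*

Both results are proved in Appendix B. A ratio $p/q$ eventually resolves as much as $p$ aligned bins per period. Similarly, (2) shows that a single weekly predictor identifies the integrals of its lag weights over individual days, provided the outcome dates fall on all seven weekdays.

The gain from drift requires a long sample. If $T\le m^{2\nu+2}$, the whole interval $[0,h)$ is blind, and $\rho=m^{-2\nu}$ whatever the phases. For short macroeconomic samples, the main implication of Theorem 1 is therefore the cost imposed by coarse neighbors.

## 3 Linear Functionals of the Lag-Weight Function

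In this section $e_t=t$, the offsets are zero, and $\boldsymbol A$ and the sampling rates are fixed. Constants may also depend on these quantities and on $\psi$.

**Assumption 2.** *Each $m_j$ is either rational or satisfies $\inf_{q\ge1}q^2|qm_j|_{\mathbb Z}>0$.*

Almost every real number satisfies the second condition. We associate with each ratio a space $\Psi(m)\subset L^2[0,\tau]$, identifying functions that agree almost everywhere.

- If $m=p/q$ in lowest terms, $\Psi(m)$ consists of the functions that are constant between consecutive multiples of $1/p$.
- If $m$ is irrational, $\Psi(m)$ is the Sobolev space $W^{1,2}(0,\tau)$ of absolutely continuous functions with square-integrable derivative.

**Theorem 2.** *In this setting, suppose Assumptions 1 and 2 hold, and fix $\psi\in L^2[0,\tau]$.*

1. *If $\psi\in\Psi(m_j)$ for every $j\in\mathcal N_i$, then $R_i(\psi)=O(1/T)$. Otherwise $TR_i(\psi)\to\infty$. If membership fails for a neighbor with a rational ratio, then $R_i(\psi)$ is bounded away from zero.*
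2. *If $m_j$ is irrational for every $j\in\mathcal N_i$ and $\psi=\mathbf 1_{[0,c]}$ with $0<c<\tau$, then, as $T\to\infty$,*

$$
R_i(\psi)\asymp T^{-\frac{2\nu+2}{2\nu+3}} .
$$

The proof is in Appendix C. An absolutely continuous step function is constant, which gives the following consequence.

**Corollary 2.** *Under the conditions of Theorem 2, suppose that $\mathcal N_i$ contains both a predictor with a rational ratio and one with an irrational ratio. Then $R_i(\psi)=O(1/T)$ if and only if $\psi$ is constant.*

Table 1 applies the theorem to the three summaries used by Zhou, Chan and Zhu (2026), with $\tau=1$.

*Table 1. Minimax mean squared error of timing summaries under Assumptions 1 and 2*

| Ratios in $\mathcal N_i$ | Total, $\psi=1$ | Late, $\psi=\mathbf 1_{[0,1/3]}$ | Tilt, $\psi(s)=1-s$ |
|---|---|---|---|
| All integer multiples of 3 | $O(1/T)$ | $O(1/T)$ | Bounded away from zero |
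| All irrational | $O(1/T)$ | Order $T^{-(2\nu+2)/(2\nu+3)}$ | $O(1/T)$ |
| Both kinds present | $O(1/T)$ | Slower than $1/T$ | Bounded away from zero |

The relative precision of the late-quarter effect and the smooth tilt is thus determined by the calendars. An aligned grid reads $B_j$ at the cutoff in every period but never between grid points. A drifting grid reads $B_j$ throughout the window but rarely near any given cutoff.

## 4 Optimal Observation Schedules

We next ask how much is lost through equal spacing itself. Let $J=1$ and allow the predictor to be observed on any deterministic set of at most $mT$ dates. Let $R^\star$ be the infimum of $R_1$ over these sets.

**Theorem 3.** *Under Assumption 1 with $J=1$, for all $T\ge1$, $m\ge2$ and outcome dates with $e_{t+1}-e_t\ge1$,*

$$
R^\star\asymp T^{-\frac{2\nu}{2\nu+1}}+(Tm)^{-\frac{2\nu}{2\nu+2}} .
$$

Appendix D gives the proof. The optimal rate is attained by recording closely spaced pairs of observations and moving the pairs through the lag window. This is a continuous-time counterpart of regression with a budget on observed attributes (Cesa-Bianchi et al., 2011).

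At a fixed budget, the best equally spaced grid gives exponent $2\nu/(2\nu+3)$ and the best schedule gives $2\nu/(2\nu+2)$. The usual exponent $2\nu/(2\nu+1)$ requires $m\gtrsim T^{1/(2\nu+1)}$ under any deterministic schedule. At that budget, every equally spaced grid attains it.

## 5 Concluding Remarks and Future Research

With Brownian predictors, the information about within-period timing depends on the lags that the sample visits and on how often it visits them. Drift can substitute for a high sampling rate in long samples, while a coarse calendar limits inference on every partially correlated predictor. These bounds apply to all estimators, including those based on smoothing penalties or priors.

Our results concern rates, take the smoothness as known, and assume point-sampled predictors with constant drift and volatility. We have not derived efficiency constants or limit distributions. Adaptation to unknown smoothness, time-averaged predictors and predictors with unknown serial correlation remain open.

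# Appendix

## A Proof of Theorem 1

We begin with three lemmas. Fix a predictor $j$ and omit its index from $b$, $B$, $h$, $m$, $G_t$, $\phi_t$, $N$, $\mathcal P$ and $\rho$. The first two lemmas allow any finite deterministic sets of observation dates.

The *cells* of period $t$ are the lag intervals between consecutive observation dates of predictor $j$, measured backward from $e_t$. A function is *observable at $t$* if it is a linear combination of indicators of these cells and is supported in $[-1,\tau+1]$. For such a function $g$, put

$$
Z_t(g)=\int g(e_t-r)\,\{dX_j(r)-\mu_j\,dr\}.
$$

Let $\widehat\mu_j$ be the total observed increment divided by the time spanned by the observation dates. Define $\widehat Z_t(g)$ by replacing $\mu_j$ with $\widehat\mu_j$.

**Lemma 1.** *Suppose the observation dates span at least $T/2$ units of time. If each $g_t$ is deterministic and observable at $t$, then*

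$$
\mathbb E\Big(\sum_ty_t\widehat Z_t(g_t)-\Big\langle b,\sum_tg_t\Big\rangle\Big)^2\lesssim\sum_t\|g_t\|^2 .
$$

*Proof.* Write $y_t=M_t+\tilde u_t$, where $M_t=\int\boldsymbol\beta(e_t-r)^\top\boldsymbol\Sigma\,d\boldsymbol W(r)$. The variable $M_t$ is centered Gaussian with bounded variance. The variable $\tilde u_t$ is independent of $\boldsymbol W$ and has bounded second moment. Hence $\mathbb E[y_t^2\xi^2]\lesssim\mathbb E\xi^2$ for every Wiener integral $\xi$ of $\boldsymbol W$ with deterministic integrand.

Conditionally on $(u_t)$, the term $y_tZ_t(g_t)$ has the nonrandom mean $\langle b,g_t\rangle$. Terms whose indices differ by at least $\tau+2$ are conditionally independent, and therefore uncorrelated. Since $\mathbb E[y_t^2Z_t(g_t)^2]\lesssim\|g_t\|^2$, the claim holds with $Z_t$ in place of $\widehat Z_t$.

Estimating the drift changes the sum by $-(\widehat\mu_j-\mu_j)\sum_ty_t\int g_t$. By Cauchy–Schwarz, the square of this change is at most

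$$
(\tau+2)(\widehat\mu_j-\mu_j)^2\sum_ty_t^2\,\sum_t\|g_t\|^2 .
$$

The error $\widehat\mu_j-\mu_j$ is a Wiener integral with variance $\lesssim1/T$. The expectation is therefore $\lesssim\sum_t\|g_t\|^2$. ∎

The calendars of Section 2.1 span at least $T$ units of time, so Lemma 1 applies to them.

Let $\Pi_t$ be the orthogonal projection onto the span of the indicators of the cells of period $t$, and put $\mathcal I(f)=\sum_t\|\Pi_tf\|^2$.

**Lemma 2.** *Let $f_1,\dots,f_n$ have disjoint supports inside one subinterval of $[0,\tau]$ of length at most one. Suppose that every sum $\sum_l\pm f_l$ has Hölder norm at most $C_0$, and that $\mathcal I(f_l)\le C_0$ for every $l$. Then*

$$
R_i\ge c_0\,\omega_{ij}^2\sum_l\|f_l\|^2,
\qquad
R_i(\psi)\ge c_0\,\omega_{ij}^2\langle f_1,\psi\rangle^2,
$$

*where $c_0>0$ depends only on $C_0$ and the fixed constants.*

*Proof.* Take $\alpha=0$, $\boldsymbol\mu=0$ and independent $\mathcal N(0,\sigma^2)$ disturbances. Let $\boldsymbol\omega_j$ be column $j$ of $\boldsymbol A^{-1}$. For $\epsilon\in\{-1,1\}^n$, set

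$$
\boldsymbol\beta_\epsilon=\eta\,\boldsymbol\omega_j\sum_l\epsilon_lf_l .
$$

Coordinate $j$ of $\boldsymbol A\boldsymbol\beta_\epsilon$ is $\eta\sum_l\epsilon_lf_l$, and its other coordinates vanish. The signal variance $v_0=\eta^2\omega_{jj}\sum_l\|f_l\|^2$ does not depend on $\epsilon$. For a small constant $\eta>0$, Assumption 1 holds and $v_0\le\sigma^2/3$. By the support condition, the $y_t$ are independent $\mathcal N(0,v)$ variables with $v=\sigma^2+v_0$.

Let $\boldsymbol\zeta$ collect the observed increments of all predictors, each divided by the square root of its duration. Let $\boldsymbol\Gamma$ be its covariance matrix. Any $\boldsymbol x^\top\boldsymbol\zeta$ equals $\int\boldsymbol g^\top d\boldsymbol X$ for a function with $\int|\boldsymbol g|^2=|\boldsymbol x|^2$. Thus $\boldsymbol\Gamma\succeq\kappa^{-1}\boldsymbol I$.

The standardized data $(v^{-1/2}\boldsymbol y,\boldsymbol\Gamma^{-1/2}\boldsymbol\zeta)$ are centered Gaussian with covariance

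$$
\boldsymbol S_\epsilon=\begin{pmatrix}\boldsymbol I&\boldsymbol C_\epsilon\\ \boldsymbol C_\epsilon^\top&\boldsymbol I\end{pmatrix}.
$$

Only the signal part of $\boldsymbol y$ is correlated with $\boldsymbol\zeta$, and this part has covariance $v_0\boldsymbol I$. Therefore $\|\boldsymbol C_\epsilon\|_{\mathrm{op}}\le(v_0/v)^{1/2}\le1/2$, and $\boldsymbol S_\epsilon\succeq\boldsymbol I/2$.

The Kullback–Leibler divergence between two centered Gaussian laws is the first-order Taylor remainder of $-\frac12\log\det$. On the convex set $\{\boldsymbol S\succeq\boldsymbol I/2\}$, the second derivative of this function in direction $\boldsymbol E$ is $\frac12\operatorname{tr}(\boldsymbol S^{-1}\boldsymbol E\boldsymbol S^{-1}\boldsymbol E)\le2\|\boldsymbol E\|_F^2$. The divergence is thus at most

$$
\|\boldsymbol S_\epsilon-\boldsymbol S_{\epsilon'}\|_F^2=2\|\boldsymbol C_\epsilon-\boldsymbol C_{\epsilon'}\|_F^2 .
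$$

The covariance of $y_t$ with the normalized increment of predictor $j'$ over a cell $U$ is $|U|^{-1/2}\int_U(\boldsymbol A\boldsymbol\beta_\epsilon)_{j'}$. If $\epsilon$ and $\epsilon'$ differ only in coordinate $l$, the divergence is consequently at most $8\kappa\eta^2\mathcal I(f_l)/\sigma^2$. Decrease $\eta$ until this is at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$.

For two such laws and any target with values $\theta,\theta'$ in a Hilbert space, the two mean squared errors of an estimator sum to at least $\|\theta-\theta'\|^2/4$. Applying this to $\langle\beta_i,\psi\rangle$ gives the second claim. For the first, apply it to the restriction of $\beta_i$ to the support of $f_l$, average over $\epsilon$, and sum over $l$. This last step is Assouad's argument (Tsybakov, 2009, Chapter 2). ∎

**Lemma 3.** *Let $x,x_0,\dots,x_k\in[0,\tau]$. Suppose that the nodes $x_l$ are at mutual distance at least $w$ and within $(2k+2)w$ of $x$. Their Lagrange polynomials satisfy $|L_l(x)|\lesssim1$, $|L_l'(x)|\lesssim1/w$ and $\sum_lL_l'(x)=0$. Moreover,*

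$$
\Big|\sum_lL_l(x)B(x_l)-B(x)\Big|\lesssim w^{\nu+1},
\qquad
\Big|\sum_lL_l'(x)B(x_l)-b(x)\Big|\lesssim w^\nu .
$$

*Proof.* The bounds on the weights follow from the product formula for $L_l$, and $\sum_lL_l=1$. The Hölder norm of $b$ is at most $\sqrt J\kappa$. The degree-$k$ Taylor polynomial of $B$ at $x$ therefore has error $\lesssim w^{\nu+1}$ at each node. Interpolation reproduces this polynomial exactly. ∎

We need two further pieces of notation. For $x\in G_t\cap[0,\tau+1]$, the function $D_{t,x}=\mathbf 1_{[\phi_t-h,x)}$ is observable at $t$. It satisfies $\langle b,D_{t,x}\rangle=B(x)$ and $\|D_{t,x}\|^2\le\tau+2$.

Also fix $K\in C_c^\infty(0,1)$ with $K(1/2)=1$. For $I=[x_I,x_I+w)$ with $w\le1$, put

$$
K_I(s)=w^{\nu+1}K\big((s-x_I)/w\big).
$$

Then $\|K_I'\|^2\asymp w^{2\nu+1}$, and $K_I'$ has Hölder norm $\lesssim1$. The same Hölder bound holds for $\sum_Ia_IK_I'$ when the intervals are disjoint and $|a_I|\le1$, since any two points meet at most two of the intervals.

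*Proof of Theorem 1.* Steps 1–3 construct the estimator, and Step 4 gives the lower bound.

**Step 1: interpolation within periods.** Let $w$ be the smallest multiple of $h$ that is at least $T^{-1/(2\nu+1)}$. If $(k+1)w>\tau$, the zero estimator has risk $\lesssim w^{2\nu}$.

Otherwise, given $x\in[0,\tau]$, choose a closed subinterval of $[0,\tau]$ of length $(k+1)w$ that contains $x$. Each $G_t$ has points $x_{t0},\dots,x_{tk}$ in this interval with spacing $w$. Using their Lagrange polynomials $L_{tl}$, set

$$
g_t=\frac1T\sum_lL_{tl}'(x)D_{t,x_{tl}},
\qquad
\widehat b(x)=\sum_ty_t\widehat Z_t(g_t).
$$

The derivative weights sum to zero, so $g_t$ vanishes outside $[x_{t0},x_{tk}]$. Hence $\sum_t\|g_t\|^2\lesssim1/(Tw)\le w^{2\nu}$. Lemmas 1 and 3 give a mean squared error $\lesssim w^{2\nu}$ at every $x$. In either case,

$$
\mathbb E\|\widehat b-b\|^2\lesssim T^{-\frac{2\nu}{2\nu+1}}+h^{2\nu}. \tag{3}
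$$

**Step 2: interpolation across periods.** Let $n_0$ be the smallest integer with $2^{n_0}\ge2k+1$. If some interval of level $n_0$ is blind, then $\rho\gtrsim h^{2\nu}$ and (3) suffices. Suppose that none is blind.

For $x\in[0,\tau]$ and $n\ge n_0$, choose a block $\mathcal K_n(x)$ of $2k+1$ consecutive level-$n$ intervals inside $[0,\tau]$, all of whose points lie within $(2k+2)h2^{-n}$ of $x$. Such a block exists, and it can be chosen piecewise constant in $x$. Let $n$ be the largest level at which $\mathcal K_n(x)$ contains no blind interval, and put $w=w(x)=h2^{-n}$.

Keep the first, third and subsequent alternate intervals of this block. There are $k+1$ of them, and the smallest of their counts is an integer $N_*>w^{-2\nu-2}$. The block has length at most $h$, so each $G_t$ meets it at most once. We can therefore form $N_*$ sets of nodes, each with one grid point from every retained interval, without using any period twice.

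If period $t$ supplies node $x_l$ of a set, put $g_t=N_*^{-1}L_l'(x)D_{t,x_l}$, using the Lagrange polynomials of that set. Put $g_t=0$ for unused periods. Then

$$
\sum_t\|g_t\|^2\lesssim\frac1{N_*w^2}\le w^{2\nu}.
$$

By Lemmas 1 and 3, $\widehat b(x)=\sum_ty_t\widehat Z_t(g_t)$ has mean squared error $\lesssim w(x)^{2\nu}$.

The block $\mathcal K_{n+1}(x)$ contains a blind interval. It lies in a maximal blind interval $I$ with $|I|\ge w(x)/2$ and $\operatorname{dist}(x,I)\le(2k+2)|I|$. Thus

$$
w(x)^{2\nu}\le\sum_I(2|I|)^{2\nu}\,\mathbf 1\{\operatorname{dist}(x,I)\le(2k+2)|I|\},
$$

where $I$ ranges over the maximal blind intervals that meet $[0,\tau]$. These belong to at most $\tau m+1$ translates of $\mathcal P$. Integration gives $\int_0^\tau w(x)^{2\nu}dx\lesssim\rho$.

Combining the two steps, every predictor has an estimator with

$$
\mathbb E\|\widehat b_j-b_j\|^2\lesssim T^{-\frac{2\nu}{2\nu+1}}+\rho_j . \tag{4}
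$$

We truncate $\widehat b_j$ at $\pm\sqrt J\kappa$, which does not increase its error.

**Step 3: combining predictors.** We estimate $\boldsymbol A$ from overlapping increments, in the spirit of Hayashi and Yoshida (2005). Let $U_{jt}$ be the union of the cells of predictor $j$ in period $t$ that meet $(0,1)$. Define

$$
\widehat A_{jl}=\frac1T\sum_t\frac{\widehat Z_{jt}(\mathbf 1_{U_{jt}})\,\widehat Z_{lt}(\mathbf 1_{U_{lt}})}{|U_{jt}\cap U_{lt}|}.
$$

The denominators are at least one. With the true drifts, the summands have mean $A_{jl}$, bounded variance and a bounded range of dependence. Estimating the drifts changes each summand by $O(T^{-1/2})$ in $L^2$, by Gaussian fourth moments. Hence $\mathbb E\|\widehat{\boldsymbol A}-\boldsymbol A\|_F^2\lesssim1/T$.

Project $\widehat{\boldsymbol A}$ onto the convex set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$, and let $\widehat\omega_{ij}$ be the entries of the inverse. Inversion is Lipschitz on this set, so $\mathbb E(\widehat\omega_{ij}-\omega_{ij})^2\lesssim1/T$. For $\widehat\beta_i=\sum_j\widehat\omega_{ij}\widehat b_j$,

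$$
\widehat\beta_i-\beta_i=\sum_j(\widehat\omega_{ij}-\omega_{ij})\widehat b_j+\sum_j\omega_{ij}(\widehat b_j-b_j).
$$

The upper bound follows from (4) and the truncation.

**Step 4: lower bounds.** Divide $[0,1)$ into $\lceil T^{1/(2\nu+1)}\rceil$ equal intervals $I$. For any observation dates, $\mathcal I(K_I')\le T\|K_I'\|^2\lesssim1$. Since $\omega_{ii}\ge1/\kappa$, Lemma 2 with $j=i$ gives

$$
R_i\gtrsim T^{-\frac{2\nu}{2\nu+1}}. \tag{5}
$$

Now fix any $j$. On its equally spaced grid, every $F\in C_c^\infty(0,\tau)$ satisfies

$$
\mathcal I(F')=m\sum_t\sum_{x\in G_t}\{F(x+h)-F(x)\}^2 . \tag{6}
$$

We make this small by repeating a bump at spacing $h$ with slowly changing height. Put $n=\lfloor m\rfloor$. Let $a_l=\min(l+1,n-l)/n$ for $0\le l<n$, and $a_l=0$ otherwise. Then

$$
\sum_la_l^2\ge\frac1{n^2}\int_0^n\min(x,n-x)^2dx=\frac n{12}\ge\frac m{24},
\qquad
m\sum_l(a_{l+1}-a_l)^2\le\frac{m(n+1)}{n^2}\le4 .
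$$

For $I\in\mathcal P$, define $F_I=\sum_la_lK_{I+lh}$. The derivatives $F_I'$ have disjoint supports in $[0,1]$, and their signed sums have bounded Hölder norm. Also $\|F_I'\|^2\gtrsim m|I|^{2\nu+1}$.

We have $F_I(\phi_t+lh)=a_lK_I(\phi_t)$ for every integer $l$. Equation (6) and the blindness of $I$ now give

$$
\mathcal I(F_I')\le4\sum_tK_I(\phi_t)^2\lesssim N(I)|I|^{2\nu+2}\le1 .
$$

Lemma 2 yields $R_i\gtrsim\omega_{ij}^2\rho_j$. Averaging these $J$ bounds and (5) completes the proof. ∎

## B Proofs of Proposition 1 and Corollary 1

The next lemma uses the pigeonhole argument for the size of a Bohr set (Tao and Vu, 2006, Chapter 4).

**Lemma 4.** *Let $e_t=t$. Let $I$ be a half-open interval with $|I|\le h$ whose middle third meets $G_{t_0}$ for some $t_0\le T$. Then $N(I)\ge N(I')/2$ for every half-open interval $I'$ of length $|I|/3$. In particular, $N(I)\ge Tm|I|/8$.*

*Proof.* At least half of the periods counted by $N(I')$ lie in one of the blocks $\{1,\dots,\lceil T/2\rceil\}$ and $\{\lceil T/2\rceil+1,\dots,T\}$. Subtract the earliest of these periods from each of them. Since $G_{t+d}=G_t+d$, we obtain at least $N(I')/2$ integers $d\in[0,\lceil T/2\rceil-1]$ at distance less than $|I|/3$ from $h\mathbb Z$.

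For each such $d$, both $G_{t_0}+d$ and $G_{t_0}-d$ meet $I$. If $t_0\le\lceil T/2\rceil$, all the indices $t_0+d$ lie in $\{1,\dots,T\}$. Otherwise all the indices $t_0-d$ do. This proves the first claim.

At most $\lceil3h/|I|\rceil\le4h/|I|$ intervals of length $|I|/3$ cover $[0,h)$. One of them has count at least $Tm|I|/4$, which gives the second claim. ∎

**Lemma 5.** *Let $e_t=t$, and suppose that $|qm|_{\mathbb Z}\ge c_1q^{-\lambda}$ for all $q\ge1$, where $c_1,\lambda>0$. Then $\max_l\Delta_l\le3h(c_1T)^{-1/\lambda}$.*

*Proof.* Up to a common shift, the rescaled phases $\phi_t/h$ are the points $tm$ modulo one. Dirichlet's theorem gives coprime $p,q$ with $1\le q\le T$ and $|qm-p|\le1/T$. The hypothesis then forces $q\ge(c_1T)^{1/\lambda}$.

For $t\le q$, the point $tm$ is within $1/T\le1/q$ of $tp/q$. The latter points run through all multiples of $1/q$ modulo one. Every rescaled gap therefore has length at most $3/q$. ∎

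*Proof of Proposition 1.* Any family $\mathcal F$ of disjoint blind intervals in $[0,h)$ satisfies

$$
m\sum_{I\in\mathcal F}|I|^{2\nu+1}\le\rho, \tag{7}
$$

because each member lies in an element of $\mathcal P$ and $x\mapsto x^{2\nu+1}$ is superadditive.

A gap of length $\Delta_l$ contains a dyadic interval of length at least $\Delta_l/4$. This interval has count zero. Reducing these intervals modulo $h$ and applying (7) gives $\rho\gtrsim m\sum_l\Delta_l^{2\nu+1}$.

Next put $w_0=\min\{h,(Tm)^{-1/(2\nu+3)}\}$, and choose a dyadic length $w\in(w_0/4,w_0/2]$. The counts of the $h/w$ dyadic intervals of this length in $[0,h)$ sum to $T$. At least half of them have count at most $2Tmw$. These are blind, since $2Tmw^{2\nu+3}\le1$. By (7), $\rho\ge w^{2\nu}/2\gtrsim w_0^{2\nu}$.

For the reverse inequality, let $e_t=t$ and $I\in\mathcal P$. If the middle third of $I$ contains a phase, Lemma 4 and blindness imply $Tm|I|^{2\nu+3}\le8$. Then $|I|\le2w_0$, and such intervals contribute at most $(2w_0)^{2\nu}$ to $\rho$. The middle thirds of the remaining intervals are disjoint, and each lies in a gap. By superadditivity, these intervals contribute at most $3^{2\nu+1}m\sum_l\Delta_l^{2\nu+1}$. ∎

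*Proof of Corollary 1.* If $m=p/q$ and $T\ge q$, there are $q$ gaps of length $1/p$. The gap term then equals $p^{-2\nu}$, while the other term in Proposition 1 tends to zero. This proves part 1.

In general, the gap term is at most $\max_l\Delta_l^{2\nu}$. For irrational $m$ the phases are dense, which proves part 2. Lemma 5 with $\lambda=2\nu+3$ proves sufficiency in part 3.

For necessity, part 1 lets us assume that $m$ is irrational. Suppose that $\delta=|qm-p|$ satisfies $q^{2\nu+3}\delta\to0$ along a sequence of pairs $(p,q)$. Take $T=\lfloor1/(4\delta)\rfloor$. Each $tm$ with $t\le T$ lies within $1/(4q)$ of a multiple of $1/q$. There are thus $q$ disjoint open arcs of length $h/(2q)$ that contain no phase. Proposition 1 gives $\rho\gtrsim(mq)^{-2\nu}$, and so

$$
T^{\frac{2\nu}{2\nu+3}}\rho\gtrsim m^{-2\nu}\big(q^{2\nu+3}\delta\big)^{-\frac{2\nu}{2\nu+3}}\to\infty .
$$

In each unit interval, the set of $m$ with $|qm|_{\mathbb Z}<q^{-2}$ has measure at most $2q^{-2}$. By the Borel–Cantelli lemma, $\inf_qq^2|qm|_{\mathbb Z}>0$ for almost every $m$, and this implies the condition in part 3. The final assertion follows from Theorem 1. ∎

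## C Proof of Theorem 2

Since $\langle\beta_i,\psi\rangle=\sum_{j\in\mathcal N_i}\omega_{ij}\langle b_j,\psi\rangle$, upper bounds can be proved separately for each neighbor. Fix $j\in\mathcal N_i$ and omit its index.

**Sufficiency in part 1.** Let $x_t^+$ be the first point of $G_t$ that is at least $\tau$. Lemma 1 with $g_t=T^{-1}D_{t,x_t^+}$ estimates $B(\tau)$ with mean squared error $O(1/T)$.

Suppose that $m=p/q$ and $\psi\in\Psi(m)$. Then $\langle b,\psi\rangle$ is a finite linear combination of $B(\tau)$ and the values $B(l/p)$ with $0<l/p<\tau$. The lag $l/p$ lies in $G_t$ exactly when $tp\equiv l\pmod q$. This happens in at least $\lfloor T/q\rfloor$ periods. Averaging $y_t\widehat Z_t(D_{t,l/p})$ over these periods gives mean squared error $O(1/T)$ by Lemma 1.

Suppose instead that $m$ is irrational and $\psi\in W^{1,2}(0,\tau)$. Integration by parts gives

$$
\langle b,\psi\rangle=\psi(\tau)B(\tau)-\int_0^\tau\psi'B .
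$$

By Assumption 2 and Lemma 5, the largest gap is $O(T^{-1/2})$. For large $T$, divide $[0,\tau)$ into equal intervals $I$ of length $w\asymp T^{-1/2}$, with $w\le h$ and $w/3$ larger than every gap. Lemma 4 gives $N(I)\gtrsim Tw$ for each of them.

Put $\theta_I=\int_I\psi'$ and

$$
g_t=\sum_I\frac{\theta_I}{N(I)}\sum_{x\in G_t\cap I}D_{t,x}.
$$

Then $\langle b,\sum_tg_t\rangle=\sum_I\theta_I\overline B_I$, where $\overline B_I$ is an average of values of $B$ on $I$. Since $B$ is Lipschitz, this differs from $\int\psi'B$ by $O(w)$.

Each $g_t$ has at most $\tau m+1$ terms, and $\theta_I^2\le w\int_I(\psi')^2$. Therefore

$$
\sum_t\|g_t\|^2\lesssim\sum_I\frac{\theta_I^2}{N(I)}\lesssim\frac1T\int_0^\tau(\psi')^2 .
$$

Lemma 1 gives a total mean squared error of $O(1/T)$.

**Necessity in part 1.** Let $m=p/q$ and $\psi\notin\Psi(m)$. On some bin $U=(l/p,(l+1)/p)\cap(0,\tau)$, the function $\psi$ is not almost everywhere constant. There is then an $F\in C_c^\infty(U)$ with $\langle F',\psi\rangle\ne0$. This $F$ vanishes on every $G_t$, so $\mathcal I(F')=0$ by (6). Lemma 2 bounds $R_i(\psi)$ away from zero.

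Let $m$ be irrational and $\psi\notin W^{1,2}(0,\tau)$. Cover $(0,\tau)$ by finitely many overlapping open subintervals of length at most one. On one of them, say $U$, we have $\psi\notin W^{1,2}(U)$. By the Riesz representation theorem,

$$
\sup\big\{|\langle F',\psi\rangle|:\;F\in C_c^\infty(U),\ \|F\|=1\big\}=\infty . \tag{8}
$$

Fix such an $F$. The phases are equidistributed by Weyl's theorem, so (6) gives

$$
\frac{\mathcal I(F')}{T}\le\frac{4m}{T}\sum_t\sum_{x\in G_t}F(x)^2\longrightarrow4m^2 .
$$

For all large $T$, Lemma 2 applies to $f_1=F'/\sqrt T$ with $C_0=5m^2$. Hence

$$
\liminf_{T\to\infty}TR_i(\psi)\ge c_0\,\omega_{ij}^2\langle F',\psi\rangle^2,
$$

where $c_0$ does not depend on $F$. Equation (8) shows that $TR_i(\psi)\to\infty$.

**Part 2.** Put $w=T^{-1/(2\nu+3)}$. The largest gap is $O(T^{-1/2})=o(w)$. We claim that, for large $T$,

$$
N(I)\asymp Tw\quad\text{for every half-open interval }I\text{ of length }w. \tag{9}
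$$

The lower bound is Lemma 4. For the upper bound, $[0,h)$ contains $\lfloor h/(3w)\rfloor$ disjoint intervals of length $3w$. By Lemma 4, each has count at least $N(I)/2$, and their counts sum to at most $T$.

To estimate $B(c)$, take a block of $2k+1$ adjacent intervals of length $w$ that contains $c$. For large $T$, it lies in $[0,\tau]$ and has length at most $h$. Form node sets as in Step 2 of Appendix A, and use the weights $L_l(c)$ in place of $L_l'(x)$. Lemmas 1 and 3 and equation (9) bound the mean squared error by a constant times

$$
w^{2\nu+2}+\frac1{Tw}=2T^{-\frac{2\nu+2}{2\nu+3}} .
$$

For the lower bound, take $j=i$ and let $I$ have length $w$ and center $c$. By (6) and (9), $\mathcal I(K_I')\lesssim N(I)w^{2\nu+2}\lesssim1$. Also $\langle K_I',\mathbf 1_{[0,c]}\rangle=K_I(c)=w^{\nu+1}$. Lemma 2 gives $R_i(\psi)\gtrsim w^{2\nu+2}$. ∎

## D Proof of Theorem 3

**Lower bound.** Inequality (5) holds for every schedule. For the second term, divide $[0,1)$ into $n=\lceil(Tm)^{1/(2\nu+2)}\rceil$ intervals $I$ of length $w=1/n$.

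The integral of $K_I'$ over a cell is a difference of values of $K_I$ at observed lags. Thus $\Pi_tK_I'=0$ unless an observation date lies in $e_t-I$. The sets $e_t-I$ are disjoint as $t$ and $I$ vary, and there are at most $mT$ dates. For at least half of the intervals $I$, at most $2mTw$ periods can therefore contribute. For these intervals,

$$
\mathcal I(K_I')\le2mTw\,\|K_I'\|^2\lesssim mTw^{2\nu+2}\le1 .
$$

Lemma 2 gives $R_1\gtrsim w^{2\nu}\asymp(Tm)^{-2\nu/(2\nu+2)}$.

**Upper bound.** For bounded $T$, the zero estimator suffices, so let $T$ exceed a large constant. Put

$$
w_*=\max\big\{T^{-1/(2\nu+1)},(Tm)^{-1/(2\nu+2)}\big\},\qquad n=\lceil\tau/w_*\rceil .
$$

Then $n\ge k$. Divide $[0,\tau)$ into $n$ bins of length $w=\tau/n\asymp w_*$.

In each period, observe the predictor at both ends of $n'=\min\{\lfloor m/2\rfloor,n\}$ bins, passing through the bins cyclically. This uses at most $mT$ dates, which span at least $T-1-\tau\ge T/2$ units of time. Every bin is visited in at least

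$$
N_*=\lfloor Tn'/n\rfloor\asymp\min\{Tmw,T\}
$$

periods. The floor does not affect the order, because $Tmw\gtrsim(Tm)^{1/2}$ is large.

For a bin $I$, apply Lemma 1 with $g_t=\mathbf 1_I/N_*$ in $N_*$ of its visits and $g_t=0$ otherwise. This estimates $\int_Ib$ with mean squared error $\lesssim w/N_*$.

Given $x$, choose $k+1$ consecutive bin endpoints $x_0,\dots,x_k$ whose range contains $x$. Because the derivative weights sum to zero, $\sum_lL_l'(x)B(x_l)$ is a linear combination of $k$ bin integrals with coefficients $\lesssim1/w$. Substitute their estimates to define $\widehat b(x)$. Lemma 3 gives

$$
\mathbb E\big(\widehat b(x)-b(x)\big)^2\lesssim w^{2\nu}+\frac1{N_*w}\lesssim w^{2\nu}+\frac1{Tw}+\frac1{Tmw^2}\lesssim w_*^{2\nu}.
$$

Setting $\widehat\beta_1=\omega_{11}\widehat b$ and integrating over $x$ completes the proof. ∎
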